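\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks

\title{Fitting truncated tails observed with errors of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Peaks over threshold methods for truncated tails treat the sample maximum as a lower bound for the truncation point, and they become inconsistent when the data carry measurement errors. We consider centred errors which are of the same order as the scale of the tail and whose distribution is unknown. We show that the shape parameter $\xi$, the truncation point $T$, the truncation odds $D_T$ and the error distribution can all be recovered from a single sample, unless $\xi\in\{-1,-1/3,-1/5,\ldots\}$. At these exceptional values consistent estimation is in general impossible. For bounded errors our estimators are consistent without a second-order condition. When the bias is negligible they are asymptotically normal at the rate $(nD_T)^{-1/2}$, which for $T$ and $D_T$ cannot in general be improved even if the parent and error distributions are known. For sub-Gaussian errors and $\xi\le0$ this rate is attained up to a factor $\exp\{C\sqrt{\log (nD_T)}\}$, and such a factor is unavoidable in the Gutenberg-Richter case $\xi=0$.
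\end{abstract}

\section{Introduction}

Statistical statements about the upper tail of a variable $Y$ usually rest on the generalised Pareto distribution (GPD). Write $\bar F_Y$ for the right tail function and $y_+\le\infty$ for the endpoint of $Y$. Then $Y$ is in the max-domain of attraction with shape parameter $\xi\in\mathbb R$ if and only if, for some $\sigma_t>0$,
\begin{equation}\label{eq:pot}
\frac{\bar F_Y(t+y\sigma_t)}{\bar F_Y(t)}\to(1+\xi y)^{-1/\xi}\quad\text{as } t\uparrow y_+,
\end{equation}
locally uniformly on $\{y\in\mathbb R:1+\xi y>0\}$, the limit being $e^{-y}$ if $\xi=0$ \citep[Theorem~1.1.6]{dHF}.

\vspace{0.3cm}\noindent
Often the values above an unknown level $T$ cannot occur or are not recovered. For Pareto-type tails this was studied by \citet{Aban}, \citet{Chakra} and \citet{BFG}; see also \citet{Zou}. \citet{BFR} extended the analysis to $\xi>-1/2$. They fit a truncated GPD and derive estimators of $T$, of the truncated probability mass and of the quantiles before truncation. Their method, like its predecessors, takes the data to be exact. In particular their estimator of $T$ always lies above the sample maximum.

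\vspace{0.3cm}\noindent
This matters in their applications. For the {\bf earthquake magnitudes} of the Groningen area the largest recorded value is 3.6 and the estimated maximal magnitude is about 3.75 \citep{BFR,BKRE}. An error of one or two tenths in a single reading is thus as large as the whole extrapolation. Likewise, high {\bf river discharges} are measured indirectly, and little is known about the law of their errors. In both cases the errors smear out the edge from which $T$ is read. One may then ask whether an analyst can tell at all which part of the observed shape is due to the parent tail, which to truncation, and which to the instrument.

\vspace{0.3cm}\noindent
Earlier work on endpoints under measurement error restricts the error law. It is known in \citet{GT} and \citet{Brunel}, where the signal is nonparametric and Gaussian errors lead to logarithmic rates. It is Gaussian with unknown variance in \citet{Kneip} and \citet{Leng}, and symmetric in \citet{Florens}. \citet{HS} reduce the bias caused by small errors, and point out that in general a boundary is not identified unless the error law is known. In seismology, \citet{TM} and \citet{KS} combine the Gutenberg-Richter law with specified error distributions, and recently \citet{Yue} fitted a GPD tail with Gaussian errors by a convolution likelihood. \citet{Qi} studies identification of a bounded tail seen through a non-additive kernel.

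\vspace{0.3cm}\noindent
In this paper the errors are only assumed to be centred, independent of the signal, and bounded or sub-Gaussian with a known bound. They may be skewed or discrete, and there are no replicates. We show that in the truncation model of \citet{BFR} condition \eqref{eq:pot} is enough to separate the three effects, provided that $\xi$ avoids the set
\[
\mathcal E=\{-1,\,-\tfrac13,\,-\tfrac15,\,-\tfrac17,\ldots\},
\]
and that no point can be removed from this set. We construct estimators, determine their rates, and give lower bounds. The exceptional set arises because the Laplace transform of a truncated GPD tail has a branch point, a positive pole or a real zero, none of which an error distribution can produce, except when $-1/\xi$ is an odd positive integer.

Two of our tools have precedents. The kernel $R_\vt$ below is the resolvent used by \citet{vEJvZ} to remove a known noise; we use it to remove the signal. Analytic continuation was used by \citet{GLL} to identify multivariate signals under unknown noise. Their argument needs two dependent coordinates and does not apply in one dimension.

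\section{Model}

Let the parent $Y$ have a continuous distribution function $F_Y$ satisfying \eqref{eq:pot}, and let $D_T=\bar F_Y(T)/F_Y(T)$ be the truncation odds. As in \citet{BFR}, the truncation point moves with the sample size.
\begin{itemize}
\item[($\mathcal M$)] We observe independent copies $Z_1,\ldots,Z_n$ of
\[
Z=X+\eps,\qquad X=_d Y\,|\,Y<T,
\]
where $\eps$ is independent of $X$ and $\mathbb E\eps=0$. Here $T=T_n\to y_+$ and $m:=nD_T\to\infty$. The size of the errors is described by a known number $w=w_n$ with
\[
\omega_n:=w/\sigma_T\to\omega\in(0,\infty).
\]
\end{itemize}
The quantity $m$ is the expected number of observations lost to truncation. If $e^Y$ is of Pareto type, as for earthquake magnitudes, then $\sigma_T$ tends to a constant and the errors do not shrink with $n$. If $\xi<0$ they shrink at the same rate as $y_+-T$.

\vspace{0.3cm}\noindent
We measure depth below $T$ in units of $w$. For $x\geq0$,
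\[
\mathbb P\Big(\frac{T-X}{w}\le x\Big)=D_T\,\omega_nH_n(x),\qquad
H_n(x):=\frac1{\omega_n}\Big\{\frac{\bar F_Y(T-wx)}{\bar F_Y(T)}-1\Big\}.
\]
For any pair $\vt=(\xi,\omega)$ with $\omega>0$, and $x\ge0$ with $\xi\omega x<1$, put
\begin{equation}\label{eq:h}
h_\vt(x)=(1-\xi\omega x)^{-1-1/\xi}=\exp\Big\{(1+\xi)\omega\int_0^x\frac{dy}{1-\xi\omega y}\Big\}
\end{equation}
and $H_\vt(x)=\int_0^xh_\vt(y)\,dy$. All these functions are zero for $x<0$. By \eqref{eq:pot}, $H_n-H_{\vt_n}\to0$ locally uniformly, where $\vt_n=(\xi,\omega_n)$. From now on $\vt$ is the limit of $\vt_n$, and $\vt^*=(\xi^*,\omega^*)$ is a generic point of a compact set $\Theta\subset\mathbb R\times(0,\infty)$ over which we fit. We distinguish two types of error.
\begin{itemize}
\item ($\mathcal B$) {\it Bounded errors.} The law $\mu$ of $-\eps/w$ is fixed, and the extreme points $u_-\le u_+$ of its support satisfy $u_+-u_-<1$. Moreover $2\xi^*\omega^*<1$ on $\Theta$, and $\vt$ is interior to $\Theta$.

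The inequality $2\xi\omega<1$ is the rough truncation condition of \citet{BFR} at the threshold $T-2w$, and is void for $\xi\le0$. We fix $L>2$ with $L\xi^*\omega^*<1$ on $\Theta$ and set
\[
\Delta_n=\sup_{0\le x\le L}|H_n(x)-H_{\vt_n}(x)|.
\]
Then $\Delta_n\to0$ by \eqref{eq:pot} alone. Under the usual second-order condition with rate function $A$, it is $O(|A(1/\bar F_Y(T))|)$ \citep[Section~2.3]{dHF}.

\item ($\mathcal G$) {\it Sub-Gaussian errors.} The law $\mu_n$ of $-\eps/w$ belongs to the class $\mathcal S$ of laws with $\int e^{su}d\mu_n(u)\le e^{s^2/2}$ for all real $s$. Moreover $\xi^*\le0$ on $\Theta$ and $\vt_n\in\Theta$. For a fixed $B\ge1+3\max_\Theta|1+\xi^*|\omega^*$,
\begin{equation}\label{eq:Dtilde}
\tilde\Delta_n:=\int_0^\infty e^{-Bx}|H_n(x)-H_{\vt_n}(x)|\,dx\to0.
\end{equation}
By Potter's bounds and dominated convergence, \eqref{eq:Dtilde} is automatic if $\xi<0$ or if $e^Y$ is of Pareto type. Under ($\mathcal G$) we also allow the parent to vary with $n$, with \eqref{eq:Dtilde} replacing \eqref{eq:pot}.
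\end{itemize}

\noindent
Our aims are
\begin{itemize}
\item to estimate $\xi$, $\sigma_T$, $D_T$, $T$ and the error distribution,
\item to reconstruct the parent tail beyond $T$,
\item and to distinguish a truncated tail from one which ends naturally.
\end{itemize}

\section{Inference}

\subsection{Estimators and goodness-of-fit}

Consider first ($\mathcal B$). Let $R_\vt$ vanish on $(-\infty,0)$ and solve the Volterra equation
\[
R_\vt(x)+\int_0^xh_\vt'(x-y)R_\vt(y)\,dy=1,\qquad0\le x\le L.
\]
The Neumann series shows that $R_\vt(x)$ is smooth in $(\vt,x)$ for $0\le x\le L$, and $R_\vt(0)=1$. With $*$ denoting convolution, integration gives $(h_\vt*R_\vt)(x)=\max(x,0)=:x_+$. The depths $(T-Z_i)/w$ have approximate intensity $m\omega\,h_\vt*\mu$, and
\begin{equation}\label{eq:line}
(R_\vt*h_\vt*\mu)(x)=\int(x-u)_+\,d\mu(u),
\end{equation}
which equals $x$ for $x\ge u_+$ \emph{whatever the error law}. This suggests plotting
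\[
S_{\vt^*}(x)=\sum_{i=1}^nR_{\vt^*}\Big(x-\frac{Z_{n,n}-Z_i}{w}\Big),\qquad0\le x\le2,
\]
where $Z_{n,n}$ is the sample maximum. Only the $k$ observations in $[Z_{n,n}-2w,Z_{n,n}]$ contribute. For the correct parameter the plot is approximately linear on $[1,2]$. The slope of the line gives $D_T$, and its root gives $T$.

We therefore let $(\hat\vt,\hat p,\hat q)$, with $\hat\vt=(\hat\xi,\hat\omega)$, minimise
\begin{equation}\label{eq:crit}
\int_1^2\{S_{\vt^*}(x)-px+q\}^2dx\quad\text{over }\ \vt^*\in\Theta,\quad p\ge\frac{k}{2H_{\vt^*}(2)},\quad q\in\mathbb R,
\end{equation}
and define
\begin{equation}\label{eq:est}
\hat\sigma_T=\frac w{\hat\omega},\qquad\hat D_T=\frac{\hat p}{n\hat\omega},\qquad\hat T=Z_{n,n}-w\,\frac{\hat q}{\hat p}.
\end{equation}
As a goodness-of-fit statistic we use $\Lambda_n$, the minimum in \eqref{eq:crit} divided by $k^2$.

\vspace{0.3cm}\noindent
Under ($\mathcal G$) the plot need not have an exactly linear part, and we use a minimum distance fit. Put
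\[
\bar F_n(z)=\frac1n\#\{i:Z_i\ge z\},\qquad g_{\vt^*,\mu^*,t}(z)=(H_{\vt^*}*\mu^*)\Big(\frac{t-z}{w}\Big),
\]
and $\|g\|_w=\int e^{Bz/w}|g(z)|\,dz$. Choose $(\tilde\vt,\tilde\mu,\tilde T)\in\Theta\times\mathcal S\times\mathbb R$ so that the corresponding function $\tilde g$ minimises, to within $1/n$,
\[
\Big\|\frac{\bar F_n}{\|\bar F_n\|_w}-\frac{g_{\vt^*,\mu^*,t}}{\|g_{\vt^*,\mu^*,t}\|_w}\Big\|_w .
\]
With $\tilde\vt=(\tilde\xi,\tilde\omega)$, set $\tilde\sigma_T=w/\tilde\omega$ and $\tilde D_T=\|\bar F_n\|_w/(\tilde\omega\|\tilde g\|_w)$.

\subsection{Asymptotic results}

All proofs are in the Appendix. For the first result let $N=H_\vt*\mu$, $J=[u_-+1,u_-+2]$, and
\begin{gather*}
\varphi(x)=\Big(\int\partial_\xi R_\vt(x-y)\,dN(y),\ \int\partial_\omega R_\vt(x-y)\,dN(y),\ -x,\ 1\Big)^{\!\top},\\
\mathcal I=\int_J\varphi\varphi^\top dx,\qquad\psi(y)=-\mathcal I^{-1}\int_J\varphi(x)R_\vt(x-y)\,dx,\qquad\Sigma=\int\psi\psi^\top dN.
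\end{gather*}

\begin{theorem}\label{thm:main}
Assume $(\mathcal M)$, $(\mathcal B)$ and $\xi\notin\mathcal E$, and put $r_n=m^{-1/2}+\Delta_n$. Then $\mathcal I$ and $\Sigma$ are non-singular, and
\begin{gather*}
\mathbf e_n:=\Big(\hat\xi-\xi,\ \frac{\hat\sigma_T}{\sigma_T}-1,\ \frac{\hat D_T}{D_T}-1,\ \frac{\hat T-T}{w}\Big)=O_p(r_n),\\
\sup_{0\le x\le2}\Big|\frac{S_{\hat\vt}(x)}{\hat p}-\mathbb E\Big(x-\frac{\hat q}{\hat p}+\frac\eps w\Big)_+\Big|=O_p(r_n),
\end{gather*}
the expectation being over $\eps$ only. If $\sqrt m\,\Delta_n\to0$, then
\[
\sqrt{m\omega}\;\mathbf e_n\to_d\big(\zeta_1,\ -\zeta_2/\omega,\ \zeta_3-\zeta_2/\omega,\ -\zeta_4\big),\qquad\zeta\sim\mathcal N_4(0,\Sigma).
\]
\end{theorem}

\noindent
Since $r_n\to0$, consistency requires no second-order condition. The second bound recovers the stop-loss transform of the error, and hence its law. For confidence intervals, $m\omega$ is estimated by $\hat p$. A consistent estimator of $\Sigma$ results from replacing $\vt$, $u_-$ and $N(x)$ by $\hat\vt$, $(\hat T-Z_{n,n})/w$ and $\#\{i:Z_i\ge\hat T-wx\}/\hat p$. By contrast, $(Z_{n,n}-T)/w\to_p|u_-|$. Hence, on the scale of the tail, every estimator lying above the sample maximum is inconsistent as soon as the error is non-degenerate.

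\vspace{0.3cm}\noindent
A parent with $\xi<0$ has a finite endpoint without any truncation. The statistic $\Lambda_n$ separates this situation from the previous one.

\begin{theorem}\label{thm:test}
Under the conditions of Theorem~\ref{thm:main}, $\Lambda_n=O_p(r_n^2)$. Suppose instead that $X=Y$ with $\xi<0$ and $\xi\notin\mathcal E$, that the centred error law $\mu$ is as in $(\mathcal B)$, and that $w\to0$ and $n\bar F_Y(y_+-w)\to\infty$. Then $\mathbb P(\Lambda_n>c)\to1$ for some $c>0$.
\end{theorem}

\noindent
So the test which declares truncation when $\Lambda_n\log k<1$ has both error probabilities tending to zero, provided that $\Delta_n^2\log m\to0$ under truncation.

\vspace{0.3cm}\noindent
No method can dispense with the condition $\xi\notin\mathcal E$.

\begin{theorem}\label{thm:exc}
\begin{enumerate}
\item[(a)] Let $\xi=-1/\alpha$ with $\alpha\in\{3,5,7,\ldots\}$, and let $\delta=\delta_n$ satisfy $n\delta^\alpha\to\infty$ and $n\delta^{2\alpha}\to0$. There are a parent $Y$ with $y_+=0$, whose tail on $[-1,0]$ is exactly GPD with shape $\xi$, and bounded centred variables $U_0,U_1,U_2$, with the following property. The laws of $(Z_1,\ldots,Z_n)$ in the three models
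\[
T=-j\delta,\qquad\eps=-\delta U_j\qquad(j=0,1,2)
\]
are at total variation distance $o(1)$ from each other.
\item[(b)] If $\xi=-1$, no estimator of $D_T$ is ratio consistent under $(\mathcal M)$ for all uniform parents and $\omega\in\{1/2,1\}$, even when $\eps=0$.
\end{enumerate}
\end{theorem}

\noindent
In (a), take for $w$ a large multiple of $\delta$. The models $j=1,2$ then satisfy $(\mathcal M)$ and $(\mathcal B)$ with $\Delta_n=0$, for $\Theta$ large enough. Their truncation points differ by a fixed multiple of $w$, and the ratio of their odds tends to $2^\alpha$. The model $j=0$ is not truncated. Thus $T$ and $D_T$ cannot be estimated, and truncation cannot be detected, although the parent is completely known and the number of lost observations tends to infinity. Note that $-1/3,-1/5,\ldots$ lie in the range $\xi>-1/2$ which is regular for exact data.

\vspace{0.3cm}\noindent
We turn to unbounded errors, including Gaussian ones.

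\begin{theorem}\label{thm:gauss}
Assume $(\mathcal M)$, $(\mathcal G)$ and $\xi\notin\mathcal E$, and put $\tilde r_n=m^{-1/2}+\tilde\Delta_n$. There is a constant $C$, depending only on $\vt$, $\Theta$ and $B$, such that
\[
\Big(\tilde\xi-\xi,\ \frac{\tilde\sigma_T}{\sigma_T}-1,\ \frac{\tilde D_T}{D_T}-1,\ \frac{\tilde T-T}{w}\Big)=O_p\Big(\tilde r_n\,e^{C\sqrt{\log(1/\tilde r_n)}}\Big).
\]
\end{theorem}

\noindent
Finally, the stochastic parts of these rates are optimal, up to the value of $C$ in the second case.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $Y$ be a known GPD with arbitrary $\xi$, let $\mu$ be the triangular law on $[-1/4,1/4]$, and assume $(\mathcal M)$ and $(\mathcal B)$. No estimator of the truncation point has error $o_p(wm^{-1/2})$ along both sequences $T$ and $T-wm^{-1/2}$. Nor has any estimator of the odds relative error $o_p(m^{-1/2})$ along both.
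\item[(b)] There are two sequences of models satisfying $(\mathcal M)$ and $(\mathcal G)$, with $\xi=0$, $w=\sigma_T=1$, $m\sim\sqrt n$ and $\tilde\Delta_n=o(m^{-1/2})$, such that no estimator of $T$ has error $o_p(m^{-1/2}e^{\sqrt{\log m}/6})$ along both.
\end{enumerate}
\end{theorem}

\section{Examples}

For magnitudes following the {\bf Gutenberg-Richter law} with scale $\sigma$ we have $\xi=0$ and $R_\vt(x)=1-\omega x$. Then \eqref{eq:line} becomes
\[
\sigma\,\mathbb P(Z>t)-\mathbb E(Z-t)_+=D_T\,(T-t)
\]
for every $t$ such that $t-\eps$ lies almost surely in the support of $X$. So the departure of the mean excess plot from a horizontal line determines $T$ and $D_T$, at thresholds which may lie well below the largest observations. The $O_p(r_n)$ bounds of Theorem~\ref{thm:main} use $T\to y_+$ only through $\Delta_n\to0$. Hence, if $T$ and $w$ are fixed and the law is exact above $T-Lw$, the maximal magnitude is estimated at the rate $n^{-1/2}$ under bounded errors of unknown distribution.

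\vspace{0.3cm}\noindent
For {\bf Pareto-type data} such as diamond sizes, relative errors are natural. Taking logarithms leads to $\xi=0$ and constant $w$, so that Theorem~\ref{thm:gauss} covers, for instance, lognormal errors of fixed size. On either scale, parent quantiles are reconstructed by
\[
\hat Q_Y(1-\pi)=\hat T+\frac{\hat\sigma_T}{\hat\xi}\Big[\Big\{\frac{\hat D_T}{(1+\hat D_T)\pi}\Big\}^{\hat\xi}-1\Big].
\]
By Theorem~\ref{thm:main} and \eqref{eq:pot}, the error is $o_p(\sigma_T)$ whenever $\pi/D_T$ has a finite positive limit. This includes quantiles beyond $T$.

\vspace{0.3cm}\noindent
The {\bf exceptional case $\xi=-1/3$} can be written out. The intensity at distance $x$ from the natural endpoint is $x^2$. Let $\lambda$ be the probability law on $[0,\pi]$ with density proportional to $e^{-x}\sin x$, and let $\lambda^*$ put masses proportional to $1$ and $e^{-\pi}$ at the points $1$ and $1+\pi$. These laws have the same mean, and
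\[
(x^2\ind_{\{x>1\}})*\lambda=(x^2\ind_{\{x>0\}})*\lambda^* .
\]
A truncated tail with a continuous error thus coincides with an untruncated tail with a two-point error. By Theorem~\ref{thm:test}, this cannot happen for $\xi=-1/2$ or $\xi=-1/4$.

\section{Discussion}

We have determined exactly for which shape parameters a truncated tail can be recovered under bounded errors of unknown distribution. Outside $\mathcal E$, ignorance of the error law costs nothing in the worst-case rate for $T$ and $D_T$. For sub-Gaussian errors and $\xi\le0$ it costs less than any power of $nD_T$.

The results are asymptotic in $nD_T$, and we have not studied finite samples. The constants are not uniform near $\mathcal E$, and we do not claim that the least squares weights in \eqref{eq:crit} are efficient. A catalogue with only a few expected lost events, like that of Groningen, is too small for the normal approximation to be trusted. Data-driven choice of $w$ and errors depending on the signal remain open.

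\appendix

\section*{Appendix: proofs of Theorems}

When $\xi>0$ the function $h_\vt$ has a singularity on the positive axis, so we take Laplace transforms along a ray. Let $\mathcal D=\{x+re^{i\pi/4}:0\le x\le2,\ r\ge0\}$. Call $f$ a \emph{kernel} if it is holomorphic in the upper half-plane and near $(0,2]$, and $|f(z)|\le C|z|^\gamma e^{C|z|}$ on $\mathcal D\setminus\{0\}$ for some $C$ and some $\gamma>-1$. In convolutions, kernels are set to zero on the negative axis. For large real $s$ put
\[
\mathcal Lf(s)=s\int_0^{\infty e^{i\pi/4}}e^{-sz}f(z)\,dz .
\]
The primitive $f^{(-1)}(z)=\int_0^zf$ is again a kernel, with transform $\mathcal Lf(s)/s$.

If $2\xi\omega<1$, then $|1-\xi\omega z|\ge\min(1,1-2\xi\omega)/\sqrt2$ on the convex set $\mathcal D$. By \eqref{eq:h}, $h_\vt$ and its derivative $\dot h_\vt$ in any direction $v=(\dot\xi,\dot\omega)$ are therefore kernels, with locally uniform constants. Write $G_\vt=\mathcal Lh_\vt$, so that $\dot G_\vt=\mathcal L\dot h_\vt$ is its derivative in the direction $v$. Since $h_\vt(0)=1$ and $\dot h_\vt(0)=0$,
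\begin{equation}\label{eq:lim}
G_\vt(s)\to1,\qquad\dot G_\vt(s)\to0\qquad(s\to+\infty).
\end{equation}
If $\xi=0$, then $h_\vt(z)=e^{\omega z}$ and $\dot h_\vt(z)=\{(\dot\omega+\omega\dot\xi)z+\dot\xi\omega^2z^2/2\}e^{\omega z}$, whence
\begin{equation}\label{eq:G0}
G_\vt(s)=\frac s{s-\omega},\qquad\frac{\dot G_\vt(s)}{G_\vt(s)}=\frac{\dot\omega+\omega\dot\xi}{s-\omega}+\frac{\dot\xi\omega^2}{(s-\omega)^2}.
\end{equation}
If $\xi\ne0$, we use the coordinates $a=-1-1/\xi$ and $c=-\xi\omega$, so that $h_\vt(z)=(1+cz)^a$. Then
\[
G_\vt(s)=K_a(s/c),\qquad K_a(z)=z\int_0^\infty e^{-zy}(1+y)^ady=e^zz^{-a}\Gamma(a+1,z).
\]
For $c<0$, $K_a$ is continued to $\arg z=\pi$ by rotating the path to $\arg y=-3\pi/4$. The function $K_a(z)$ is entire in $(a,\log z)$. So for $\xi\neq0$, $G_\vt$ and $\dot G_\vt$ are holomorphic on the Riemann surface $\mathbb L$ of the logarithm.

Write $[g](s)=g(se^{2\pi i})-g(s)$. The continuation formula
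\[
\Gamma(a+1,ze^{2\pi i})=e^{2\pi ia}\Gamma(a+1,z)+(1-e^{2\pi ia})\Gamma(a+1)
\]
\citep[Section~8.2]{NIST} and the reflection formula give
\begin{equation}\label{eq:mono}
[G_\vt](s)=\frac{2\pi i\,e^{-i\pi a}}{\Gamma(-a)}\,e^{s/c}(s/c)^{-a},
\end{equation}
at first for non-integer $a$ and then, by continuity, for all $a$. The constant vanishes only at $a=0,1,2,\ldots$, and these zeros are simple. For such $a$,
\begin{equation}\label{eq:rat}
K_a(z)=a!\,z^{-a}P_a(z),\qquad P_a(z)=\sum_{j=0}^a\frac{z^j}{j!}.
\end{equation}
From $(e^{-z}P_a(z))'=-e^{-z}z^a/a!$ we see that $P_a$ has no real zero if $a$ is even. If $a$ is odd it has exactly one real zero $z_a$, which is simple and negative. The set $\mathcal E$ corresponds to $a=0,2,4,\ldots$.

\begin{proposition}\label{prop:rigid}
Let $\xi\notin\mathcal E$, and let $M$ and $M^*$ be entire functions, $M$ without real zeros. The identities below are understood for large real $s$.
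\begin{enumerate}
\item[(a)] If $G_{\vt^*}M^*=G_\vt M$ and $M^*(0)\ne0$, then $\vt^*=\vt$.
\item[(b)] If $G_\vt M^*=\dot G_\vt M$, then $v=0$.
\item[(c)] If $\xi<0$ and $M^*(0)\neq0$, then $G_{\vt^*}M^*=s^{-a}M$ is impossible.
\end{enumerate}
\end{proposition}

\begin{proof}
Each identity extends meromorphically to $\mathbb L$, and $[gM]=[g]M$ for entire $M$. There are three cases.

\emph{Case 1: $\xi\neq0$ and $a\notin\{0,1,2,\ldots\}$.} In (a), $[G_{\vt^*}]M^*=[G_\vt]M\not\equiv0$. So $\xi^*\ne0$, and by \eqref{eq:mono}
\[
\frac{G_\vt}{G_{\vt^*}}=\frac{M^*}{M}=\frac{[G_\vt]}{[G_{\vt^*}]}=\text{const}\cdot e^{s(1/c-1/c^*)}s^{a^*-a}.
\]
By \eqref{eq:lim} this tends to 1, which forces $c^*=c$ and $a^*=a$. In (b) we find in the same way
\[
\frac{\dot G_\vt}{G_\vt}=\frac{[\dot G_\vt]}{[G_\vt]}=\text{const}-\frac{\dot c}{c^2}\,s-\dot a\log s .
\]
This tends to 0, so $\dot c=\dot a=0$. In (c) we would have $[G_{\vt^*}]=(e^{-2\pi ia}-1)G_{\vt^*}$, which has a finite non-zero limit as $s\to+\infty$. This contradicts \eqref{eq:G0} or \eqref{eq:mono}.

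\emph{Case 2: $\xi=0$.} As $M(\omega)\ne0$, the function $G_\vt M$ has a pole at $\omega$. In (a), $G_{\vt^*}$ must have a pole there too, so $\vt^*=(0,\omega)$. In (b), $\dot G_\vt/G_\vt=M^*/M$ is regular at $\omega$, and \eqref{eq:G0} gives $v=0$.

\emph{Case 3: $a$ is an odd positive integer.} In (a) and (c) the right-hand side is single-valued and has a pole of order exactly $a$ at the origin. Since $M^*(0)\ne0$, the same holds for $G_{\vt^*}$. By \eqref{eq:G0}--\eqref{eq:rat}, $\xi^*\neq0$ and $a^*=a$. Thus the left-hand side vanishes at the real point $c^*z_a$. In (c) this is impossible. In (a) the only real zero of the right-hand side is $cz_a$, so $c^*=c$. In (b) we get $[\dot G_\vt]=0$. The zero of $1/\Gamma(-a)$ being simple, this gives $\dot a=0$. Then $\dot G_\vt(s)=-\dot c\,sc^{-2}K_a'(s/c)$ has to vanish at $cz_a$. Since $z_a$ is a simple zero of $K_a$, we conclude that $\dot c=0$.
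\end{proof}

The next result passes from a finite window to the transforms.

\begin{proposition}\label{prop:window}
Let $\mu$ be as in $(\mathcal B)$ and $M(s)=\int e^{-su}d\mu(u)$. Let $f$ be a kernel and $\vt^*\in\Theta$. If $R_{\vt^*}*f*\mu$ is affine on $J$ with slope $p$, then $G_{\vt^*}M^*=(\mathcal Lf)M$ for an entire function $M^*$ with $M^*(0)=p$.
\end{proposition}

\begin{proof}
After translating $\mu$ we may assume $u_-=0$ and $J=[1,2]$. We first show that, for finitely many kernels $f_j$ and finite signed measures $\mu_j$ on $[0,1]$,
\begin{equation}\label{eq:principle}
\sum_jf_j*\mu_j=0\ \text{ on }(0,2)\quad\Longrightarrow\quad\sum_j\mathcal Lf_j(s)\int e^{-su}d\mu_j(u)=0 .
\end{equation}
The function $\sum_j\int f_j(z-u)\,d\mu_j(u)$ is holomorphic in the upper half-plane and near $(1,2)$. It vanishes on $(1,2)$, and hence on the ray $3/2+e^{i\pi/4}[0,\infty)$. Integrate $se^{-sz}\sum_j f_j*\mu_j$ over $[0,3/2]$, and its continuation along this ray. By Fubini's theorem,
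\[
0=\sum_j\int e^{-su}\Big\{s\int_{\Gamma_u}e^{-sz}f_j(z)\,dz\Big\}d\mu_j(u),
\]
where $\Gamma_u\subset\mathcal D$ consists of $[0,3/2-u]$ followed by a ray of direction $e^{i\pi/4}$. For large $s$ the expression in braces equals $\mathcal Lf_j(s)$, by Cauchy's theorem. This proves \eqref{eq:principle}.

Now let $S=R_{\vt^*}*f*\mu$, $S_0=S\ind_{[0,1)}$ and $h=h_{\vt^*}$. On $(0,2)$ we have $S(x)=S_0(x)+\{S(1)+p(x-1)\}\ind_{\{x\ge1\}}$ and $h*S=f^{(-2)}*\mu$. That is,
\[
h*S_0+S(1)\,h^{(-1)}(\cdot-1)+p\,h^{(-2)}(\cdot-1)=f^{(-2)}*\mu .
\]
By \eqref{eq:principle} the assertion holds with
\[
M^*(s)=s^2\int_0^1e^{-sx}S(x)\,dx+\{sS(1)+p\}e^{-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=[u_-,u_-+L]$. For bounded $g$ on $I$, zero to the left of $I$, put $\mathcal R_{\vt^*}g=g+R_{\vt^*}'*g$, where $R'_{\vt^*}$ is the derivative on $[0,L]$. These operators are bounded for the supremum norm and depend smoothly on $\vt^*$. If $g$ is the distribution function of a measure, then $\mathcal R_{\vt^*}g(x)=\int R_{\vt^*}(x-y)\,dg(y)$. For $\theta=(\vt^*,P,Q)$ define
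\[
\Phi(\theta)(x)=\mathcal R_{\vt^*}N(x)-Px+Q,\qquad\theta_0=(\vt,1,0).
\]

\emph{Identification.} By \eqref{eq:line}, $\Phi(\theta_0)=0$ on $J$. Conversely, suppose that $\Phi(\theta)=0$ on $J$ with $P\ne0$. Since $M>0$ on the real axis, Proposition~\ref{prop:window} with $f=h_\vt$ and Proposition~\ref{prop:rigid}(a) give $\vt^*=\vt$. Then $\theta=\theta_0$ by \eqref{eq:line}.

The gradient of $\Phi$ at $\theta_0$ is $\varphi$. Suppose that a linear combination of its components vanishes on $J$, and let $v$ be the vector of the first two coefficients. Then $\dot R_\vt*h_\vt*\mu$ is affine on $J$. Differentiating $R_\vt*h_\vt=x_+$ shows that this function is $-R_\vt*\dot h_\vt*\mu$. Proposition~\ref{prop:window} with $f=\dot h_\vt$ and Proposition~\ref{prop:rigid}(b) give $v=0$, and then the other two coefficients vanish as well. So $\mathcal I$ is non-singular.

If $b^\top\Sigma b=0$, then $b^\top\psi=0$ on $J$, where $N$ has a positive density. With $\chi=b^\top\mathcal I^{-1}\varphi$ this reads $\int_y^{u_-+2}\chi(x)R_\vt(x-y)\,dx=0$ for $y\in J$. Differentiation gives a homogeneous Volterra equation of the second kind. Hence $\chi=0$ on $J$ and $b=0$.

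\emph{The empirical process.} Let $V_i=(T-Z_i)/w\ge u_-$ and
\[
N_n(x)=\frac{\#\{i:V_i\le x\}}{m\omega_n},\qquad\text{so that}\quad\mathbb EN_n=H_n*\mu .
\]
If $\Gamma_n$ is the uniform empirical distribution function, $j\to\infty$ and $j/n\to0$, then $\sqrt j\{(n/j)\Gamma_n(jt/n)-t\}$ converges weakly on compact intervals to a Brownian motion $W$ \citep[see][Section~5.1]{dHF}. We take $j=m\omega_n$ and $t=\mathbb EN_n(x)$. As $\sup_I|\mathbb EN_n-H_{\vt_n}*\mu|\le\Delta_n$, we obtain
\begin{equation}\label{eq:emp}
\sqrt{m\omega_n}\,(N_n-\mathbb EN_n)\to_dW\circ N,\qquad\sup_I|N_n-H_{\vt_n}*\mu|=O_p(r_n).
\end{equation}
Since $N(x)>0$ for $x>u_-$, it follows that $v_n:=\min_iV_i\to_pu_-$.

\emph{Consistency.} Define $\Phi_n$ like $\Phi$ with $N_n$ in place of $N$, and let $J_n=[v_n+1,v_n+2]$. We have $S_{\vt^*}(x)=m\omega_n\mathcal R_{\vt^*}N_n(x+v_n)$. With
\[
P=\frac p{m\omega_n},\qquad Q=\frac{q+pv_n}{m\omega_n},
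\]
problem \eqref{eq:crit} is to minimise $\int_{J_n}\Phi_n(\theta)^2$ subject to $P\ge N_n(v_n+2)/\{2H_{\vt^*}(2)\}$. Call the minimiser $\hat\theta=(\hat\vt,\hat P,\hat Q)$. By \eqref{eq:est},
\begin{equation}\label{eq:back}
\frac{\hat\sigma_T}{\sigma_T}=\frac{\omega_n}{\hat\omega},\qquad\frac{\hat D_T}{D_T}=\frac{\hat P\omega_n}{\hat\omega},\qquad\frac{\hat T-T}w=-\frac{\hat Q}{\hat P}.
\end{equation}
Now $N_n(v_n+2)\to_pN(u_-+2)\in(0,H_\vt(2)]$. So, with probability tending to one, a fixed neighbourhood of $\theta_0$ is feasible, and all feasible $P$ exceed a fixed $P_0>0$. Put $\theta_n=(\vt_n,1,0)$. By \eqref{eq:line} and \eqref{eq:emp}, uniformly on $[u_+,u_-+L]$,
\begin{equation}\label{eq:resid}
\Phi_n(\theta_n)=\mathcal R_{\vt_n}(N_n-H_{\vt_n}*\mu)=O_p(r_n).
\end{equation}
The functions $\mathcal R_{\vt^*}N_n$ are uniformly bounded with probability tending to one, so the criterion exceeds 1 outside a fixed compact set. On that set it converges uniformly in probability to the continuous function $\int_J\Phi(\theta)^2$, whose only zero with $P\ge P_0$ is $\theta_0$. Hence $\hat\theta\to_p\theta_0$.

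\emph{Expansion.} The gradient of $\Phi_n$ equals $\varphi+o_p(1)$, uniformly on $I$ and on the segment from $\theta_n$ to $\hat\theta$. The normal equations therefore read
\[
\int_{J_n}(\varphi+o_p(1))\big\{\Phi_n(\theta_n)+(\varphi+o_p(1))^\top(\hat\theta-\theta_n)\big\}\,dx=0,
\]
and so
\[
\hat\theta-\theta_n=-\mathcal I^{-1}\int_J\varphi\;\mathcal R_{\vt_n}(N_n-H_{\vt_n}*\mu)\,dx+o_p(r_n)=O_p(r_n).
\]
With \eqref{eq:back} this gives $\mathbf e_n=O_p(r_n)$. It also gives $\mathcal R_{\hat\vt}N_n(y)/\hat P=\int(y-u)_+d\mu(u)+O_p(r_n)$ uniformly on $I$. Taking $y=x+v_n$, with $v_n=-\hat q/\hat p+O_p(r_n)$, yields the second bound. If $\sqrt m\Delta_n\to0$, then by \eqref{eq:emp}
\[
\sqrt{m\omega}\,(\hat\theta-\theta_n)\to_d-\mathcal I^{-1}\int_J\varphi\;\mathcal R_\vt(W\circ N)\,dx=\int\psi\,d(W\circ N)\sim\mathcal N_4(0,\Sigma).
\]
The delta method applied to \eqref{eq:back} completes the proof.
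\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The first statement follows from \eqref{eq:resid}, because $k/(m\omega_n)$ has a positive limit. For the second, put $V_i=(y_+-Z_i)/w$ and replace $m\omega_n$ by $n\bar F_Y(y_+-w)$ in the preceding proof. By regular variation, $N_n$ converges uniformly in probability on $I$ to $x_+^{a+1}*\mu$, where $a+1=-1/\xi>0$. As before, $v_n\to_pu_-$, the feasible $P$ exceed some $P_0>0$, and the criterion exceeds 1 outside a fixed compact set. On that set it converges uniformly to
\[
\int_J\big\{(a+1)R_{\vt^*}*x_+^a*\mu-Px+Q\big\}^2dx .
\]
The kernel $z^a$ has transform $\Gamma(a+1)s^{-a}$. By Propositions~\ref{prop:window} and \ref{prop:rigid}(c), the limit has no zero with $P\ge P_0$, and so it has a positive minimum there.
\end{proof}

For the lower bounds we use Le Cam's two-point method \citep[Chapter~2]{Tsybakov}. Let $g,g^*$ be sub-probability densities with masses at least $1/2$, and put $\mathrm H^2=\int(\sqrt g-\sqrt{g^*})^2$. Their normalised versions have squared Hellinger distance $O(\mathrm H^2)$. Hence the total variation distance between samples of size $n$ tends to 0 if $n\mathrm H^2\to0$, and stays bounded away from 1 if $n\mathrm H^2=O(1)$.

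\begin{proof}[Proof of Theorem~\ref{thm:exc}]
(a) Write $M_\nu(s)=\int e^{-su}d\nu(u)$. As $a=\alpha-1$ is even, $a!P_a(s)=\prod_{l=1}^{a/2}\{(s-p_l)^2+q_l^2\}$ with real $p_l$ and $q_l>0$. Moreover
\[
\int_0^{\pi/q}e^{-sx}e^{px}\sin(qx)\,dx=\frac{q\,\{1+e^{-(s-p)\pi/q}\}}{(s-p)^2+q^2}.
\]
Let $\lambda$ be the convolution of the laws with densities proportional to $e^{p_lx}\sin(q_lx)$ on $[0,\pi/q_l]$, translated to have mean zero. By the last display, $e^{-s}P_a(s)M_\lambda(s)=M_{\lambda^*}(s)$ for a positive measure $\lambda^*$ with finite support. Since $e^{-s}P_a(s)=1+O(s^\alpha)$ at the origin, $\lambda^*$ is a probability law with mean zero.

Define centred, compactly supported laws $\nu_0,\nu_1,\nu_2$ by their transforms
\[
M_{\lambda^*}(s)M_{\lambda^*}(2s),\qquad M_\lambda(s)M_{\lambda^*}(2s),\qquad M_{\lambda^*}(s)M_\lambda(2s),
\]
and let $U_j\sim\nu_j$. Then $e^{-js}P_a(js)M_{\nu_j}(s)=M_{\nu_0}(s)$. In particular the three laws have the same moments up to order $a$. The function $k_j(x)=x^a\ind_{\{x>j\}}$ has Laplace transform $a!\,s^{-\alpha}e^{-js}P_a(js)$, so also
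\begin{equation}\label{eq:same}
k_0*\nu_0=k_1*\nu_1=k_2*\nu_2 .
\end{equation}

Let $-Y$ have a smooth positive density $f$ on $(0,\infty)$, proportional to $x^a$ on $(0,1]$ and to $e^{-x}$ on $[2,\infty)$. In model $j$ the density of $-Z$ is proportional to
\[
g_j(x)=\int f(x-\delta u)\ind_{\{x-\delta u>j\delta\}}\,d\nu_j(u).
\]
For small $\delta$, \eqref{eq:same} and scaling show that $g_j=g_0$ on $(-\infty,1/2]$. On $[1/4,\infty)$ we have $|f'|+|f^{(\alpha)}|\le Cf$. So for $x>1/2$, Taylor's formula and the equality of moments give $|g_j(x)-g_0(x)|\le C\delta^\alpha f(x)$, while $g_0(x)\ge f(x)/C$. Hence $n\mathrm H^2\le n\int(g_j-g_0)^2/g_0=O(n\delta^{2\alpha})\to0$.

(b) Let $Y$ be uniform on $(0,y)$ with $1\le y\le3/2$, and take $w=\delta=n^{-1/2}$ and $T=y-j\delta$, $j=1,2$. Then $\omega=1/j$ and $D_T/\delta\to j/y$. For a ratio consistent estimator, the probability of exceeding $7\delta/6$ tends to 0 if $j=1$ and to 1 if $j=2$, for every $y$. The same then holds for its average over $y$. But the law of the sample depends only on $T$, so the two averages differ by $O(\delta)$, a contradiction.
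\end{proof}

Theorem~\ref{thm:gauss} rests on a quantitative form of Proposition~\ref{prop:rigid}. Put $\|g\|=\int e^{-Bx}|g(x)|\,dx$.

\begin{proposition}\label{prop:stab}
Let $\Theta$ and $B$ be as in $(\mathcal G)$, and $\vt\in\Theta$ with $\xi\notin\mathcal E$. There are $C,\eta_0>0$ with the following property. Let $\bar\vt=(\xi,\bar\omega)\in\Theta$ with $|\bar\omega-\omega|\le\eta_0$, $\vt^*\in\Theta$, $\mu,\mu^*\in\mathcal S$, $p>0$, $\tau\in\mathbb R$ and $0<\eta\le\eta_0$. If
\[
\|p\,(H_{\vt^*}*\mu^*)(\cdot-\tau)-H_{\bar\vt}*\mu\|\le\eta,
\]
then $|\vt^*-\bar\vt|+|p-1|+|\tau|\le\eta\exp\{C\sqrt{\log(1/\eta)}\}$.
\end{proposition}

\begin{proof}
It suffices to prove the bound $\eta_n\exp\{O(\sqrt{\log(1/\eta_n)})\}$ along every sequence of such data with $\eta_n\to0$ and $\bar\omega_n\to\omega$. Write $G_n=G_{\bar\vt_n}$, $G_n^*=G_{\vt_n^*}$, $d_n=|\vt_n^*-\bar\vt_n|$, and
\[
M_n(s)=M_{\mu_n}(s),\qquad M_n^*(s)=p_ne^{-s\tau_n}M_{\mu_n^*}(s),\qquad E_n=M_n^*-M_n .
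\]
For $\xi^*\le0$ the path defining $G_{\vt^*}$ can be rotated to the real axis, so that $G_{\vt^*}(s)=1+\int_0^\infty e^{-sx}h_{\vt^*}'(x)\,dx$. With $b=|1+\xi^*|\omega^*$, \eqref{eq:h} gives $|h'_{\vt^*}(x)|\le be^{bx}$, and the first two parameter derivatives of $h'_{\vt^*}(x)$ are bounded by a polynomial times $e^{bx}$. By the choice of $B$, on the line $\re s=B$ we have $|G_{\vt^*}-1|\le1/2$ for $\vt^*\in\Theta$. On this line the first two parameter derivatives of $G_{\vt^*}$ are also uniformly bounded for $\vt^*$ near $\vt$ with $\xi^*\le0$.

\emph{Step 1: $d_n\to0$.} Laws in $\mathcal S$ are centred, so $1\le M_\mu(s)\le e^{s^2/2}$ for real $s$. Thus the integrals $\int e^{-sx}(H_{\vt^*}*\mu)(x)\,dx=G_{\vt^*}(s)M_\mu(s)/s^2$ are bounded away from $0$ and $\infty$, uniformly over $\Theta$, $\mathcal S$ and real $s$ with $|s-B|\le1/2$. The probability densities proportional to $e^{-Bx}(H_{\vt^*}*\mu)(x)$ therefore form a tight family. By hypothesis two of them, one shifted by $\tau_n$, are at $L^1$ distance $o(1)$. So $\tau_n$ is bounded, and comparing norms shows that $\log p_n$ is bounded. Consequently
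\begin{equation}\label{eq:growth}
|M_n(s)|+|M_n^*(s)|\le Ce^{(\re s)^2},\qquad s\in\mathbb C .
\end{equation}
The hypothesis also gives
\begin{equation}\label{eq:online}
|G_n^*M_n^*-G_nM_n|\le\eta_n|s|^2\qquad\text{for }\re s=B.
\end{equation}
By Montel's theorem, every subsequence has a further subsequence along which $\vt_n^*$, $M_n$ and $M_n^*$ converge. The limits satisfy $G_{\vt^*}M^*=G_\vt M$, $M^*(0)>0$, and $M\ge1$ on $\mathbb R$. By Proposition~\ref{prop:rigid}(a), $d_n\to0$.

\emph{Step 2: a bound for $E_n$.} Put $\epsilon_n=\eta_n+d_n$ and $\ell_n=\sqrt{\log(1/\epsilon_n)}\to\infty$. On $\re s=B$ we have $G_n^*-G_n=d_n\dot G_n+O(d_n^2)$, where $\dot G_n$ is the derivative at $\bar\vt_n$ in a unit direction $v_n$. Since $G_n^*M_n^*-G_nM_n=G_n^*E_n+(G_n^*-G_n)M_n$, \eqref{eq:online} yields on this line
\begin{equation}\label{eq:two}
|E_n|\le C\epsilon_n|s|^2,\qquad|G_nE_n+d_n\dot G_nM_n|\le C(\eta_n+d_n\epsilon_n)|s|^2 .
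\end{equation}
The function $E_n(s)e^{(s-B)^2}$ is bounded in vertical strips. Its modulus is at most $C\epsilon_n$ on $\re s=B$, and by \eqref{eq:growth} at most $e^{C\ell_n^2}$ on $\re s=B\pm\ell_n$. The three lines theorem bounds it by $(C\epsilon_n)^{1-t}e^{Ct\ell_n^2}$, where $t=|\re s-B|/\ell_n$. As $\epsilon_n^{-t}=e^{t\ell_n^2}$, we get
\begin{equation}\label{eq:E}
|E_n|\le\epsilon_ne^{O(\ell_n)}\quad\text{uniformly on compact subsets of }\mathbb C.
\end{equation}

\emph{Step 3: $\log(\epsilon_n/\eta_n)=O(\ell_n)$.} Suppose not. Along a subsequence, $\ell_n^{-1}\log(\epsilon_n/\eta_n)\to\infty$, so that $d_n\sim\epsilon_n$, and we may assume $v_n\to v$ and $M_n\to M$. Let $\mathbb L'$ be $\mathbb L$ without the points above $\omega$. By \eqref{eq:G0} or the formula $G_\vt(s)=K_a(s/c)$, we have $G_n\to G_\vt$ and $\dot G_n\to\dot G_\vt$ locally uniformly on $\mathbb L'$. Consider
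\[
F_n=G_nE_n/d_n+\dot G_nM_n .
\]
On each relatively compact subdomain of $\mathbb L'$, $F_n$ is eventually holomorphic, and $\ell_n^{-1}\log|F_n|$ is bounded above by \eqref{eq:E}. On the segment $[B,B+i]$, \eqref{eq:two} gives $|F_n|\le C(\eta_n/d_n+\epsilon_n)$, so that $\ell_n^{-1}\log|F_n|\to-\infty$ uniformly there.

The two-constants theorem \citep[Section~4.3]{Ransford} states that a holomorphic function bounded by $A_1$ on a domain, and by $A_0\le A_1$ on a segment in it, is bounded by $A_0^\gamma A_1^{1-\gamma}$ on a given compact subset, where $\gamma>0$ depends only on the three sets. It follows that $F_n\to0$ locally uniformly on $\mathbb L'$.

For all but countably many $\rho$, the arc $\{|s|=\rho,\ |\arg s|\le\pi\}$ lies in $\mathbb L'$ and contains no zero of $G_\vt$. On such an arc $E_n/d_n\to-\dot G_\vt M/G_\vt$ uniformly. So the entire functions $E_n/d_n$ converge uniformly on arbitrarily large circles. By the maximum principle they converge to an entire function $E$, and $G_\vt E=-\dot G_\vt M$. As $|v|=1$, this contradicts Proposition~\ref{prop:rigid}(b).

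Finally, $p_n-1=E_n(0)$ and $p_n\tau_n=-E_n'(0)$, while $\ell_n\le\sqrt{\log(1/\eta_n)}$. The result follows from Step~3, \eqref{eq:E} and Cauchy's estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Define $N_n$ as in the proof of Theorem~\ref{thm:main}, now on the whole line. Then $\|\mathbb EN_n-H_{\vt_n}*\mu_n\|\le e^{B^2/2}\tilde\Delta_n$. Since $H_n$ is increasing, vanishes on the negative axis and has bounded norm, $H_n(x)\le Ce^{sx}$ for all real $x$ and all $s\ge B$. Hence $\mathbb EN_n(x)\le Ce^{sx+s^2/2}$. Using $s=B$ for $x\ge0$ and $s=4B$ for $x<0$, we find
\[
\mathbb E\|N_n-\mathbb EN_n\|\le\int e^{-Bx}\Big\{\frac{\mathbb EN_n(x)}{m\omega_n}\Big\}^{1/2}dx=O(m^{-1/2}).
\]
So $\|N_n-H_{\vt_n}*\mu_n\|=O_p(\tilde r_n)$. Moreover $\|H_{\vt_n}*\mu_n\|$ is bounded away from $0$ and $\infty$.

Now $\bar F_n(T-wx)=D_T\omega_nN_n(x)$. Put
\[
p=\frac{\tilde D_T\tilde\omega}{D_T\omega_n},\qquad\tau=\frac{T-\tilde T}w,\qquad\tilde N=p\,(H_{\tilde\vt}*\tilde\mu)(\cdot-\tau).
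\]
The definition of $\tilde D_T$ gives $\|\tilde N\|=\|N_n\|$. Since $(\vt_n,\mu_n,T)$ is a candidate in the minimisation, $\|\tilde N-N_n\|=O_p(\tilde r_n)$. Thus $\|\tilde N-H_{\vt_n}*\mu_n\|=O_p(\tilde r_n)$, and Proposition~\ref{prop:stab}, with $\eta$ a large multiple of $\tilde r_n$, gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\eta=m^{-1/2}$ and let $\phi$ be the density of $\mu$. Let $g$ and $g^*$ be the sub-probability densities of $(T-Y-\eps)/w$ on $\{Y<T\}$ and on $\{Y<T-w\eta\}$. They agree outside $[-1/4,1/2]$. On that interval,
\begin{gather*}
0\le g(x)-g^*(x)=\bar F_Y(T)\,\omega_n\int_0^\eta h_{\vt_n}(y)\phi(x-y)\,dy\le CD_T\,\eta\,(x+\tfrac14),\\
g(x)\ge D_T(x+\tfrac14)^2/C .
\end{gather*}
So $n\mathrm H^2\le n\int(g-g^*)^2/g=O(nD_T\eta^2)=O(1)$. The truncation points differ by $w\eta$, and the relative difference of the odds is of exact order $\eta$. An estimator of smaller order error would give a test with both error probabilities tending to zero, which is impossible.

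(b) Put $\ell=\frac14\sqrt{\log n}$, $\kappa=n^{-1/4}e^{-\ell/2}$ and $t=\frac12\log n$. For $j=0,1$ let $L_j=\ell+j$, and let $\beta_j$ be a Bernoulli variable with success probability $\pi_j$, where $\pi_j/(1-\pi_j)=\kappa e^{L_j}$. Define
\[
\eps_j=L_j(\pi_j-\beta_j),\qquad T_j=t-L_j\pi_j .
\]
These errors belong to $\mathcal S$ for large $n$. Indeed, for $|s|>2L_j$ we have $s\eps_j\le s^2/2$. For $|s|\le2L_j$,
\[
\log\mathbb Ee^{s\eps_j}\le\pi_j(e^{-sL_j}-1+sL_j)\le\tfrac12s^2\,\pi_jL_j^2e^{2L_j^2},
\]
and $\pi_jL_j^2e^{2L_j^2}=n^{-1/8+o(1)}$.

In model $j$ the error is $\eps_j$ and the truncation point is $T_j$. The parent $Y_j$ is the sum of a standard exponential variable and an independent copy of $\eps_{1-j}$. With $A_j=\mathbb Ee^{\eps_j}\to1$, the density of $Y_j$ equals $A_{1-j}e^{-y}$ for $y>1$. Hence $\xi=0$, $\sigma_T=1$ and $m\sim\sqrt n$. As $B\ge4$, also $\tilde\Delta_n=O(e^{-3t})$.

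The sums $Y_0+\eps_0$ and $Y_1+\eps_1$ have the same density, equal to $A_0A_1e^{-z}$ for $z>2$. The part removed by truncation in model $j$ is
\[
A_{1-j}e^{-z}\,\mathbb E\big[e^{\eps_j}\ind_{\{z-\eps_j\ge T_j\}}\big]=A_0A_1e^{-z}\,\frac{\ind_{\{z\ge t\}}+\kappa\ind_{\{z\ge t-L_j\}}}{1+\kappa}.
\]
The retained parts therefore differ only on $[t-\ell-1,t-\ell)$, and there by the factor $1+\kappa$. So $n\mathrm H^2=O(n\kappa^2e^{\ell-t})=O(1)$. On the other hand, for large $n$,
\[
T_0-T_1\ge\kappa e^\ell=n^{-1/4}e^{\sqrt{\log n}/8}\ge m^{-1/2}e^{\sqrt{\log m}/6}.
\]
We conclude as in (a).
\end{proof}

\end{document}
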